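\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Rates of cyclic greedy steps]{Convergence rates of cyclic greedy steps for many symmetric dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Greedy steps in a Hilbert space are taken in the cyclic order with respect to $K$ symmetric dictionaries, starting in the closed convex hull of their union. We prove that the best exponent in the general estimate $|x_n|=O(n^{-\alpha})$ of the residuals is $(\ln(2/\sqrt3)+o(1))/\ln K$ as $K\to\infty$. In the special case of cyclic projections onto $K\ge2$ subspaces the exponent is known to be $1/2$, so the parallel between projections and greedy steps does not extend to rates. For the same class of dictionaries and starting points, independent uniformly distributed indices give almost surely every exponent below $1/6$. If the dictionaries may be permuted anew in every cycle, the worst-case exponent is of order $1/K$, already for subspaces.
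\end{abstract}

\maketitle

\section*{Introduction}

Throughout the paper $H$ stands for a real Hilbert space, $S(H)$ for its unit sphere, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for its scalar product and norm.

By \emph{symmetric dictionaries} we mean nonempty sets $D_1,\dots,D_K\subset S(H)$, $K\ge 2$, such that $D_j=-D_j$, the union $D=D_1\cup\dots\cup D_K$ has a dense span, and
$$
\rho_j(x)=\max\{\langle x,g\rangle: g\in D_j\}
$$
exists for all $x\in H$ and all $j$. A sequence of indices $i(n)\in\{1,\dots,K\}$ and a point $x_0\in H$ generate the greedy residuals
\begin{equation}\label{step}
x_n=x_{n-1}-c_ng_n,\qquad n=1,2,\dots,
\end{equation}
where $g_n\in D_{i(n)}$ and $c_n=\langle x_{n-1},g_n\rangle=\rho_{i(n)}(x_{n-1})$. The order of the steps is \emph{cyclic} if $i(n)\equiv n \pmod K$. If $D_j=L_j^\perp\cap S(H)$ for a closed subspace $L_j$, then the step with respect to $D_j$ is the orthogonal projection onto $L_j$.

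Borodin and Kopeck\'a \cite{BK2} studied the process (\ref{step}), also for non-symmetric dictionaries. They proved that $x_n$ tends weakly to zero if the order is cyclic, and also if the dictionaries are symmetric and each of them is used infinitely often. Their results on greedy steps run parallel to those on projections onto convex sets. Neither of the two assumptions alone gives convergence in norm: see \cite{H} and \cite[Section~2]{BK2} for the first, and \cite{P}, \cite{KM}, \cite{KP} for the second. Together they do, by an argument of Jones \cite{J} recalled in Remark~\ref{jones}. We ask how much further the conclusion can then be strengthened.

For a general starting point the convergence can be arbitrarily slow even for subspaces; see \cite{BK1} and the references there. As is usual in greedy approximation, we therefore start in the closed convex hull $A_1(D)$ of $D$. Let $\alpha_K$ be the supremum of those $\alpha$ for which the residuals in the cyclic order satisfy $|x_n|=O(n^{-\alpha})$ for all $K$-tuples of symmetric dictionaries and all $x_0\in A_1(D)$.

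Two special cases are understood. For one dictionary DeVore and Temlyakov \cite{DT} obtained the exponent $1/6$. Sil'nichenko \cite{S} raised it to $0.182\ldots$, and Klusowski and Siegel \cite{KS}, building on \cite{LT} and \cite{L}, showed that this value is sharp. For $K$ subspaces the multiples of $A_1(D)$ fill $L_1^\perp+\dots+L_K^\perp$. Here Borodin and Kopeck\'a \cite{BK1} obtained the exponent $1/(4K\sqrt K+2)$ by the method of \cite{DT}, and Reich and Zalas \cite{RZ} proved that the sharp exponent is $1/2$ for every $K\ge2$. The algorithm with a pair of dictionaries was compared with the usual greedy algorithm by Orlova \cite{O}. We know of no earlier example in which the exponent deteriorates as $K$ grows. This leads to

\begin{problem}\label{problem1}
How does $\alpha_K$ depend on $K$? Does it stay away from zero, as the exponent for projections does?
\end{problem}

We show that it does not, and we find its asymptotics:
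\begin{equation}\label{main}
\lim_{K\to\infty}\alpha_K\ln K=\ln\frac{2}{\sqrt3}=0.1438\ldots
\end{equation}
The upper estimate of the residuals is proved in Section~\ref{sec:upper}, and the matching example is built in Sections~\ref{sec:dict} and~\ref{sec:example}. In this example any one of the $K$ dictionaries, used alone, gives the rate $O(n^{-0.182})$. The slowdown is caused only by the cycling.

In Section~\ref{sec:orders} we show that the size $1/\ln K$ is specific to the cyclic order. For independent uniform indices the exponent is at least $1/6$ for every $K$. If each cycle is an arbitrary permutation, the worst-case exponent is of order $1/K$, for greedy steps and for projections onto subspaces alike. The questions of \cite{BK2} on weak convergence without symmetry are not treated here.

\section{Greedy steps in the cyclic order}\label{sec:upper}

Let $D_1,\dots,D_K$ be symmetric dictionaries and let the order in (\ref{step}) be cyclic. Since $x_n\perp g_n$, we have $|x_n|^2=|x_{n-1}|^2-c_n^2$. For $s,t=0,1,\dots$ put
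$$
G(s,t)=\langle x_{sK},x_{tK}\rangle,\qquad a_t=G(t,t),\qquad
\gamma_t=\Big(\sum_{j=1}^Kc_{tK+j}^2\Big)^{1/2}.
$$
Then $\gamma_t^2=a_t-a_{t+1}$ and $\sum\gamma_t^2\le|x_0|^2$.

If $g\in D_j$, then $|\langle x_{tK+j-1},g\rangle|\le c_{tK+j}$. Also, the distance between $x_{tK}$ and $x_{tK+j-1}$ is at most $c_{tK+1}+\dots+c_{tK+j-1}$. Hence
\begin{equation}\label{sup}
|\langle x_{tK},g\rangle|\le c_{tK+1}+\dots+c_{tK+K}\le\sqrt K\gamma_t
\end{equation}
for all $g\in D$, and so for all $g\in A_1(D)$. We apply this to the $K$ summands of $x_{sK}-x_{(s+1)K}$ and obtain
\begin{equation}\label{hor}
|G(s+1,t)-G(s,t)|\le K\gamma_s\gamma_t.
\end{equation}

When both arguments of $G$ move at once, the factor $K$ can be replaced by $3$. Indeed,
\begin{multline*}
\langle x_m,x_n\rangle-\langle x_{m-1},x_{n-1}\rangle\\
=-c_m\langle g_m,x_{n-1}\rangle-c_n\langle g_n,x_{m-1}\rangle+c_mc_n\langle g_m,g_n\rangle .
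\end{multline*}
If $m\equiv n\pmod K$, then $g_m$ and $g_n$ lie in the same dictionary, so each of the three terms is at most $c_mc_n$ in absolute value. Summation over a cycle and the Cauchy--Schwarz inequality give
\begin{equation}\label{diag}
|G(s+1,t+1)-G(s,t)|\le3\gamma_s\gamma_t.
\end{equation}
We shall reach the point $(t,t)$ by a path on which only a $1/K$ share of the moves are of the type (\ref{hor}).

\begin{theorem}\label{theorem1}
Let $D_1,\dots,D_K$ be symmetric dictionaries and let $x_0\in A_1(D)$. Then the residuals in the cyclic order satisfy
$$
|x_n|\le C(K)\,n^{-\beta/2}\quad(n\ge1),\qquad\text{where }\ \beta=\frac{\ln(4/3)}{\ln K+4}.
$$
\end{theorem}

\begin{proof}
In this proof the constants $C$ and the terms $o(1)$, taken as $r\to\infty$, depend on $K$ only. We have $\sum\gamma_t^2\le1$, $0<\beta<1/4$, and
\begin{equation}\label{beta}
4K^{-\beta}=3\ee^{4\beta}>3+12\beta .
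\end{equation}

For $t\ge K$ let $h=h(t)=\lfloor t/K\rfloor$. We move from $(0,h)$ diagonally to $(t-h,t)$, and from there horizontally to $(t,t)$. By (\ref{sup}) with $g=x_0$, by (\ref{diag}) and by (\ref{hor}),
\begin{equation}\label{path}
a_t\le\sqrt K\gamma_h+3\sum_{s=0}^{t-h-1}\gamma_s\gamma_{s+h}+K\gamma_t\sum_{s=t-h}^{t-1}\gamma_s .
\end{equation}
Fix $T>K$, multiply (\ref{path}) by $h^{\beta-1}/K$, and sum over $K\le t<T$. Since $a_t=a_T+\sum_{r=t}^{T-1}\gamma_r^2$, we get
\begin{equation}\label{summed}
W_{T-1}a_T+\sum_{r<T}W_r\gamma_r^2\le\Sigma_1+\Sigma_2+\Sigma_3 .
\end{equation}
Here $\Sigma_1,\Sigma_2,\Sigma_3$ come from the three terms in (\ref{path}), and
$$
W_r=\frac1K\sum_{K\le t\le r}h(t)^{\beta-1}=\Big(\frac{K^{-\beta}}{\beta}+o(1)\Big)r^\beta .
$$

Each value of $h$ corresponds to at most $K$ values of $t$. Therefore $\Sigma_1\le\sqrt K\sum_{h\ge1}h^{\beta-1}\gamma_h\le C$ by the Cauchy--Schwarz inequality.

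Similarly, $\Sigma_2\le3\sum h^{\beta-1}\gamma_s\gamma_{s+h}$, where the sum runs over $s\ge0$ and $h\ge1$ with $s+h<T$ and $h>(s+h)/K-1$. As in the Schur test, we use the inequality
$$
2\gamma_s\gamma_{s+h}\le\sqrt{\frac{s+1}{s+h}}\,\gamma_s^2+\sqrt{\frac{s+h}{s+1}}\,\gamma_{s+h}^2 .
$$
It gives $\Sigma_2\le\sum_{r<T}U_r\gamma_r^2$, where
$$
U_r=\frac32\sum_{\substack{h\ge1\\ h>r/K-1}}h^{\beta-1}\sqrt{\frac{r+1}{r+h}}
+\frac32\sum_{\substack{1\le h\le r\\ h>r/K-1}}h^{\beta-1}\sqrt{\frac{r}{r-h+1}} .
$$
These numbers are finite. Comparing the sums with integrals, we find
$$
U_r\le\frac32\Big(\int_{1/K}^\infty\frac{u^{\beta-1}\,du}{\sqrt{1+u}}+\int_{1/K}^1\frac{u^{\beta-1}\,du}{\sqrt{1-u}}+o(1)\Big)r^\beta .
$$
Let $I=\int_{1/K}^1u^{\beta-1}du=(1-K^{-\beta})/\beta$. The first integral is at most $I+\int_1^\infty u^{\beta-3/2}du\le I+4$. The second is at most $I+2$, because $(1-u)^{-1/2}\le1+u(1-u)^{-1/2}$. Thus $U_r\le(3I+9+o(1))r^\beta$.

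In $\Sigma_3$ we use $2\gamma_s\gamma_t\le\gamma_s^2+\gamma_t^2$. The condition $t-h(t)\le s<t$ implies $s<t\le s+2s/K$. Hence $\Sigma_3\le\sum_{r<T}V_r\gamma_r^2$, where
$$
V_r=\frac12\Big(\frac rK\Big)^\beta+\frac12\sum_{\substack{t\ge K\\ r<t\le r+2r/K}}h(t)^{\beta-1}\le\Big(\frac32+o(1)\Big)r^\beta .
$$

Altogether,
$$
W_r-U_r-V_r\ge\Big(\frac{4K^{-\beta}-3}{\beta}-11+o(1)\Big)r^\beta .
$$
By (\ref{beta}) this is positive for $r\ge r_0(K)$. The numbers $U_r,V_r,W_r$ do not depend on $T$, and $\gamma_r\le1$. So (\ref{summed}) implies $W_{T-1}a_T\le C$, that is, $|x_{TK}|^2\le CT^{-\beta}$. Since the norms $|x_n|$ do not increase, the theorem follows.
\end{proof}

\begin{remark}\label{jones}
The argument of \cite{J} shows that $|x_n|\to0$ for every $x_0\in H$. Indeed, $x_{tK}$ tends weakly to zero by (\ref{sup}), and (\ref{hor}) gives $a_t\le G(0,t)+K|x_0|\sqrt t\,\gamma_t$. Finally, $\liminf\sqrt t\,\gamma_t=0$ because $\sum\gamma_t^2<\infty$.
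\end{remark}

\section{Dictionaries with prescribed residuals}\label{sec:dict}

In the lower estimates for one dictionary \cite{LT}, \cite{L}, \cite{KS}, the residuals are constructed together with their normalized differences, and these differences form the dictionary. One more slightly tilted vector puts the starting point into the span of two of its elements. We borrow both ideas.

The new ingredient of this section is a small $K$-periodic perturbation of a given sequence. It makes every step orthogonal to the new residual. It also makes the steps taken in the same dictionary almost parallel, which is what allows the constant $3$ in (\ref{diag}) to be approached.

\begin{lemma}\label{lemma1}
Let $K\ge2$ and $0<\eps<1$. Let $z_0,z_1,\dots$ be vectors in a Hilbert space, let $b_0,b_1,\dots$ be positive numbers, and put $B(m,n)=\langle z_{m-1}-z_m,z_n\rangle$ for $m,n\ge1$. Assume that
\begin{itemize}
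\item[(a)] every $z_m$ is orthogonal to all but finitely many $z_n$;
\item[(b)] $B(n,n)=b_n^2$ and $b_{n-1}\ge(1-\eps/4)b_n$ for $n\ge1$;
\item[(c)] $-(3-2\eps)b_mb_n\le B(m,n)\le(1+\eps/2)b_mb_n$ whenever $K$ divides $m-n$.
\end{itemize}
Then there are a separable Hilbert space $H$, symmetric dictionaries $D_1,\dots,D_K$, each with a dense span in $H$, and a linear combination $x_0$ of two elements of $D_1\cap\dots\cap D_K$ such that the residuals of $x_0$ in the cyclic order are uniquely determined and satisfy $|x_n|\ge|z_n|$.
\end{lemma}

\begin{proof}
Let $Z$ be the closed span of the $z_n$. Let $V$ be a Hilbert space with an orthonormal basis $f_1,\dots,f_K,e_*,e_0,e_1,\dots$, and let $H=Z\oplus V$. We extend $f_n$ to all integers $n$ with period $K$ and define
$$
w_n=\sqrt{1-\eps}\,f_n+\sqrt\eps\,e_n,\qquad x_n=z_n+b_nw_n\qquad(n\ge0).
$$
The $w_n$ are unit vectors. For $m\ne n$ the product $\langle w_m,w_n\rangle$ equals $1-\eps$ if $K$ divides $m-n$, and equals zero otherwise. For $n\ge1$ put
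$$
\delta_n=z_{n-1}-z_n,\qquad c_n=|x_{n-1}-x_n|,\qquad g_n=(x_{n-1}-x_n)/c_n .
$$
Then
\begin{equation}\label{cn}
c_n^2=|\delta_n|^2+b_{n-1}^2+b_n^2 .
\end{equation}
Moreover, $c_n\langle g_n,x_n\rangle=B(n,n)-b_n^2=0$, and so $\langle x_{n-1},g_n\rangle=c_n$.

We claim that
\begin{equation}\label{wins}
|\langle x_{n-1},g_m\rangle|<c_n\qquad\text{if } m\ne n,\ m\equiv n\pmod K .
\end{equation}
Let $\lambda=b_{m-1}b_{n-1}/(b_mb_n)$. By (b), $\lambda>1-\eps/2$. We have
$$
c_m\langle x_{n-1},g_m\rangle=\langle\delta_m,\delta_n\rangle+B(m,n)+(1-\eps)\lambda b_mb_n,
$$
while (\ref{cn}) and the Cauchy--Schwarz inequality give
$$
c_mc_n\ge|\delta_m||\delta_n|+(1+\lambda)b_mb_n .
$$
So it suffices to show that $|B(m,n)/(b_mb_n)+(1-\eps)\lambda|<1+\lambda$, that is,
$$
-1-(2-\eps)\lambda<\frac{B(m,n)}{b_mb_n}<1+\eps\lambda .
$$
This follows from (c), since $\lambda>1/2$ and $(2-\eps)\lambda>2-2\eps$.

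Next we define the common part of the dictionaries. For $g\in S(V)$ we have $|\langle x_{n-1},g\rangle|\le b_{n-1}<c_n$. For fixed $k\ge0$ and all large $n$, (a) gives $|\langle x_{n-1},x_k\rangle|\le b_kb_{n-1}\le b_kc_n$. Hence we can choose $t_k>0$ so small that $t_k|x_k|\to0$ and the vectors
$$
v_k=\frac{e_*+t_kx_k}{|e_*+t_kx_k|}
$$
satisfy $|\langle x_{n-1},v_k\rangle|<c_n$ for all $n\ge1$. Let
$$
D_j=\{\pm g_n:n\equiv j \ (\mathrm{mod}\ K)\}\cup\{\pm v_k:k\ge0\}\cup S(V).
$$
By (\ref{wins}) and the last two estimates, $g_n$ is the only maximizer of $\langle x_{n-1},\cdot\rangle$ on $D_{i(n)}$. Thus the $x_n$ are the residuals of $x_0$, and clearly $|x_n|\ge|z_n|$. The span of $D_j$ contains $V$ and all the $x_k$, so it is dense. The point $x_0$ is a linear combination of $v_0$ and $e_*$.

It remains to see that $\langle x,\cdot\rangle$ attains its supremum on $D_j$ for every $x\in H$. On $S(V)$ it attains the maximum $|P_Vx|$, where $P_V$ is the orthogonal projection onto $V$. The $Z$-components of $g_n$ tend weakly to zero by (a), and those of $v_k$ tend to zero in norm. Hence the upper limits of $|\langle x,g_n\rangle|$ and $|\langle x,v_k\rangle|$ do not exceed $|P_Vx|$. If the supremum on $D_j$ is larger than $|P_Vx|$, it is therefore a maximum over a finite set.
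\end{proof}

\section{Slow convergence with respect to many dictionaries}\label{sec:example}

We now construct a slowly decreasing sequence for Lemma~\ref{lemma1}. The vector $z_n$ consists of bumps travelling with different speeds $\xi$, roughly from $1/n$ to $K/n$. For every four units of squared norm removed from the fastest bumps, about three units are added to the slowest ones. Each bump carries a small companion which turns around once per cycle. The companion cancels the contribution of the motion to $B(m,n)$, up to a small error, whenever $K$ divides $m-n$.

\begin{theorem}\label{theorem2}
There is an absolute constant $K_0$ with the following property. For every $K\ge K_0$ there are symmetric dictionaries $D_1,\dots,D_K$ in a separable Hilbert space, each with a dense span, and a point $x_0\in A_1(D_1\cap\dots\cap D_K)$ whose residuals in the cyclic order are uniquely determined and satisfy, with some $c>0$,
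$$
|x_n|\ge c\,n^{-\beta/2}\quad(n\ge1),\qquad\text{where }\ \beta=\frac{\ln(4/3+1/\ln K)}{\ln K-4\ln\ln K}.
$$
\end{theorem}

\begin{proof}
We fix two smooth functions on $\RR$. The function $\varphi$ is even, nonnegative, nonincreasing on $[0,\infty)$, supported in $[-1/2,1/2]$, and $\int\varphi^2=1$. The function $\sigma$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $\pi/2$ on $[2,\infty)$. All constants in $O(\cdot)$ below depend only on $\varphi$ and $\sigma$. In particular, they do not depend on $K$. Put
$$
\eps=1/\ln K,\qquad p=\eps^{-2},\qquad q=\eps^2K,\qquad\theta=2\pi/K .
$$
For large $K$ we have $2\le p\le q/2\le K/4$, $0<\beta<1$, $K^\beta\le2$, and
\begin{equation}\label{ratio}
q^\beta=(4/3+\eps)\,p^\beta .
\end{equation}

\medskip
\emph{1. One travelling bump.} Let
$$
F(\tau)=\int\varphi(y+\tau)\varphi(y)\,dy,\qquad F_1=F-F''.
$$
The function $F$ is smooth, even, nonnegative and supported in $[-1,1]$, and $F(0)=1$. It is also nonincreasing on $[0,\infty)$. Indeed, $\varphi$ is a mixture of indicators of intervals centered at zero, and the overlap of two such intervals does not grow when one of them is shifted further.

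Consider $E=L_2(\RR;\RR)\oplus L_2(\RR;\CC)$ as a real Hilbert space. For $\xi>0$ and an integer $n$ define
$$
u_\xi(n)=\Big(\varphi(\cdot+n\xi),\ \sqrt{\frac{\xi}{2\sin\theta}}\;\ee^{\ii n\theta}\,(\varphi+\ii\varphi')(\cdot+n\xi)\Big)\in E .
$$
Clearly $|u_\xi(n)|\ge1$. Integration by parts gives
$$
\int(\varphi+\ii\varphi')(y+\tau)\,(\varphi-\ii\varphi')(y)\,dy=F_1(\tau)+2\ii F'(\tau).
$$
Therefore $\langle u_\xi(m),u_\xi(n)\rangle=R_\xi(m-n)$, where
$$
R_\xi(h)=F(h\xi)+\frac{\xi}{2\sin\theta}\big(F_1(h\xi)\cos h\theta-2F'(h\xi)\sin h\theta\big).
$$
In particular, $R_\xi(h)=0$ if $|h|\xi\ge1$. If $K$ divides $h$ and $\tau=h\xi$, then
\begin{align*}
R_\xi(h)&=F(\tau)+\frac{\xi}{2\sin\theta}F_1(\tau),\\
R_\xi(h-1)&=F(\tau-\xi)+\xi F'(\tau-\xi)+\frac{\xi\cos\theta}{2\sin\theta}F_1(\tau-\xi).
\end{align*}
Here $1/\sin\theta=O(K)$, and
\begin{align*}
F(\tau-\xi)+\xi F'(\tau-\xi)&=F(\tau)+O(\xi^2),\\
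F_1(\tau-\xi)\cos\theta&=F_1(\tau)+O(\xi+K^{-2}).
\end{align*}
Consequently, if $K$ divides $h$ and $\xi\le K^{-2}$, then
\begin{equation}\label{hidden}
R_\xi(h)=F(h\xi)+O(1/K),\qquad R_\xi(h-1)=R_\xi(h)+O(\xi/K).
\end{equation}

\medskip
\emph{2. The sequence $z_n$.} Let
$$
\psi(v)=\sin\big(\sigma(v/p)+\sigma(v/q)\big),\qquad\chi=\sin^2\sigma .
$$
The function $\psi$ is supported in $[p,2q]$, and $0\le\psi\le1$. Since $q\ge2p$,
\begin{equation}\label{psi}
\psi(v)^2=\chi(v/p)-\chi(v/q).
\end{equation}
The derivatives of $\psi$ vanish outside $[p,2p]\cup[q,2q]$. Hence $\psi'(v)=O(1/v)$ and $\psi''(v)=O(1/v^2)$, and both are $O(1)$.

In the Hilbert space of $E$-valued functions on $(0,\infty)$ which are square integrable with respect to $\xi^{\beta-1}d\xi$, we define
$$
z_n(\xi)=\psi(n\xi)\,u_\xi(n),\qquad n\ge1 .
$$
The function $z_n$ is supported in $[p/n,2q/n]$, so condition (a) of Lemma~\ref{lemma1} holds. Also,
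\begin{equation}\label{norm}
|z_n|^2\ge n^{-\beta}\int_p^{2q}v^{\beta-1}\psi(v)^2\,dv .
\end{equation}

\medskip
\emph{3. The numbers $B(m,n)$.} Let $m,n\ge K^3$ and suppose that $K$ divides $h=m-n$. After the substitution $\xi=v/n$, the scalar product $B(m,n)=\langle z_{m-1}-z_m,z_n\rangle$ takes the form
$$
B(m,n)=n^{-1-\beta}\int_p^{2q}v^\beta\psi(v)\,Q(v)\,dv,
$$
where
$$
Q(v)=\frac{\psi(m\xi-\xi)R_\xi(h-1)-\psi(m\xi)R_\xi(h)}{\xi}.
$$
In this integral $\xi\le2q/K^3\le K^{-2}$. By (\ref{hidden}) and Taylor's formula,
$$
Q(v)=-\psi'(m\xi)F(h\xi)+O(1/K).
$$
If $F(h\xi)\ne0$, then $|m\xi-v|=|h\xi|<1$, and so $\psi'(m\xi)=\psi'(v)+O(1/v^2)$. Hence in all cases
$$
Q(v)=-\psi'(v)F(hv/n)+O(1/K+1/v^2).
$$
Since $v^\beta\le K^\beta\le2$, the error contributes $O(q/K+1/p)=O(\eps^2)$ to the integral. We differentiate (\ref{psi}) to express $\psi\psi'$ and rescale the two resulting integrals. This gives
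\begin{multline}\label{B}
n^{1+\beta}B(m,n)\\
=\frac12\int_1^2v^\beta\chi'(v)\Big[q^\beta F\Big(\frac{hqv}{n}\Big)-p^\beta F\Big(\frac{hpv}{n}\Big)\Big]dv+O(\eps^2).
\end{multline}

Here $\chi'\ge0$ and $\int_1^2\chi'=1$. By (\ref{ratio}),
$$
\mu:=\frac{q^\beta-p^\beta}{2}\int_1^2v^\beta\chi'(v)\,dv\ge\frac16,\qquad
\frac{p^\beta}{q^\beta-p^\beta}=\frac{3}{1+3\eps}.
$$
We have $0\le F(hqv/n)\le F(hpv/n)\le1$. Therefore the square bracket in (\ref{B}) lies between $-p^\beta$ and $q^\beta-p^\beta$, and it equals $q^\beta-p^\beta$ for $h=0$. It follows that
\begin{gather}
B(n,n)=\mu n^{-1-\beta}\big(1+O(\eps^2)\big),\label{Bnn}\\
-\frac{3}{1+3\eps}-O(\eps^2)\le\frac{B(m,n)}{\mu n^{-1-\beta}}\le1+O(\eps^2).\label{Bmn}
\end{gather}

\medskip
\emph{4. Conclusion.} Let $K$ be large, so that $\eps$ is small. By (\ref{Bnn}), the numbers $b_n=B(n,n)^{1/2}$, $n\ge K^3$, are positive, and $b_n/b_{n+1}\ge1-O(\eps^2)\ge1-\eps/4$. This is condition (b).

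Condition (c) needs to be checked only when $B(m,n)\ne0$. In this case $R_\xi(h)$ or $R_\xi(h-1)$ is nonzero for some $\xi\ge p/n$, and so
$$
|m-n|<1+n/p\le2\eps^2n .
$$
By (\ref{Bnn}) we then have $b_mb_n=\mu n^{-1-\beta}(1+O(\eps^2))$, and (\ref{Bmn}) becomes
$$
-3+9\eps-O(\eps^2)\le\frac{B(m,n)}{b_mb_n}\le1+O(\eps^2).
$$
For small $\eps$ this implies (c).

We apply Lemma~\ref{lemma1} to the sequences $z_{K^3+n}$ and $b_{K^3+n}$, $n\ge0$. By (\ref{norm}) the resulting residuals satisfy $|x_n|\ge cn^{-\beta/2}$. After multiplication by a small positive number, $x_0$ lies in $A_1(D_1\cap\dots\cap D_K)$, and all the residuals are multiplied by the same number.
\end{proof}

Theorems~\ref{theorem1} and~\ref{theorem2} together answer Problem~\ref{problem1} for large $K$.

\begin{corollary}
For $K\ge K_0$,
$$
\frac{\ln(4/3)}{2\ln K+8}\le\alpha_K\le\frac{\ln(4/3+1/\ln K)}{2\ln K-8\ln\ln K}.
$$
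In particular, (\ref{main}) holds.
\end{corollary}

\begin{remark}
The point $x_0$ of Theorem~\ref{theorem2} lies in $A_1(D_j)$ for every $j$. By \cite{S}, the greedy algorithm with respect to any single $D_j$, or with respect to their union, approximates it with the error $O(n^{-0.182})$.
\end{remark}

\section{Other orders of greedy steps and of projections}\label{sec:orders}

The slowdown disappears when the dictionary is drawn at random at every step. In the next theorem, ties in the choice of $g_n$ are resolved by any rule depending only on $i(1),\dots,i(n)$. The upper estimates of this section adapt the method of \cite{DT}.

\begin{theorem}\label{theorem3}
Let $D_1,\dots,D_K$ be symmetric dictionaries, let $x_0\in A_1(D)$, and let the indices $i(n)$ be independent and uniformly distributed on $\{1,\dots,K\}$. Then
$$
\mathbb E|x_n|^2\le(K^2/n)^{1/3}\qquad(n\ge1).
$$
Almost surely, $|x_n|=O(n^{-\alpha})$ for every $\alpha<1/6$.
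\end{theorem}

\begin{proof}
Define vectors $s_n,r_n$ in the Euclidean space $\RR^K$ by
$$
s_n(j)=1+\sum_{m\le n,\ i(m)=j}c_m,\qquad r_n(j)=\rho_j(x_n).
$$
Since $x_n=x_0-\sum_{m\le n}c_mg_m$, we have
\begin{equation}\label{sr}
|x_n|^2\le\langle s_n,r_n\rangle\le|s_n||r_n| .
\end{equation}
If $i(n+1)=j$, then $|x_{n+1}|^2=|x_n|^2-r_n(j)^2$ and
$$
0\le|s_{n+1}|-|s_n|\le\frac{2s_n(j)r_n(j)+r_n(j)^2}{2|s_n|}.
$$
Put $Y_n=|x_n|^2(|s_n|+1/2)$. Using $|x_n|\le1\le|s_n|$, we get
$$
Y_{n+1}-Y_n\le-r_n(j)^2|s_n|+|x_n|^2\,\frac{s_n(j)r_n(j)}{|s_n|}.
$$
The sum of the right-hand side over $j$ is at most $|r_n|(|x_n|^2-|r_n||s_n|)$, which is nonpositive by (\ref{sr}). Hence $\mathbb EY_n\le Y_0\le\sqrt K+1/2\le\sqrt{2K}$.

Let $m_n=\mathbb E|x_n|^2$. By (\ref{sr}), $|x_n|^2\le(|r_n|Y_n)^{1/2}$. Two applications of the Cauchy--Schwarz inequality yield
$$
m_n^4\le(\mathbb EY_n)^2\,\mathbb E|r_n|^2\le2K^2(m_n-m_{n+1}).
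$$
As long as $m_{n+1}>0$, convexity gives $m_{n+1}^{-3}-m_n^{-3}\ge3/(2K^2)$, and the first claim follows. For $\alpha<1/6$ the series $\sum_k4^{\alpha k}|x_{2^k}|^2$ has a finite expectation. Since the norms $|x_n|$ do not increase, this proves the second claim.
\end{proof}

Call the order \emph{shuffled} if every block $i(tK+1),\dots,i(tK+K)$, $t\ge0$, is a permutation of $1,\dots,K$. The inequality (\ref{sup}) holds for such orders with the same proof, but the proof of (\ref{diag}) breaks down. In the worst shuffled order, projections and greedy steps have exponents of the same size.

Part (i) below is a variant of \cite[Theorem~4]{BK1}. Part (ii) uses two known ideas. Projecting along a closed loop of complex lines produces a rotation, the geometric phase of Pancharatnam \cite{Pan}. A vector can be passed along an orthonormal sequence by using even and odd blocks in turn, as in \cite{P}, \cite{KM}, \cite{KP}.

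\begin{theorem}\label{theorem4}
{\rm(i)} Let $D_1,\dots,D_K$ be symmetric dictionaries and let $x_0\in A_1(D)$. In every shuffled order, $|x_{tK}|\le t^{-1/(4K+2)}$ for $t\ge1$.

{\rm(ii)} For every $K\ge16$ there are closed subspaces $L_1,\dots,L_K$ of a separable Hilbert space, not necessarily distinct, with $\bigcap L_j=\{0\}$, a unit vector $x_0\in L_1^\perp+\dots+L_K^\perp$, and a shuffled order in which the consecutive projections satisfy $|x_n|\ge(2n)^{-215/K}$ for $n\ge1$.
\end{theorem}

\begin{proof}
(i) Let $a_t=|x_{tK}|^2$, $d_t=c_{tK+1}+\dots+c_{tK+K}$ and $s_t=1+d_0+\dots+d_{t-1}$. Since $x_{tK}\in s_tA_1(D)$, (\ref{sup}) gives $a_t\le s_td_t$. Hence
$$
a_{t+1}\le a_t-\frac{d_t^2}{K}\le a_t\Big(1-\frac{d_t}{Ks_t}\Big),\qquad
s_{t+1}^{1/K}\le s_t^{1/K}\Big(1+\frac{d_t}{Ks_t}\Big).
$$
Thus $a_ts_t^{1/K}$ does not increase, and so it is at most $1$. It follows that $d_t\ge a_t/s_t\ge a_t^{K+1}$ and $a_t-a_{t+1}\ge a_t^{2K+2}/K$. As long as $a_{t+1}>0$, convexity gives $a_{t+1}^{-2K-1}-a_t^{-2K-1}\ge1$. This proves (i).

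(ii) Let $M=\lfloor K/4\rfloor$ and $\theta=2\pi/M$. Then $M\ge4$ and $M\ge K/5$.

\emph{1. A loop of lines.} Let $\lambda=p_0+p_1\ee^{\ii\theta}+p_2\ee^{-\ii\theta}$ be a convex combination of $1$, $\ee^{\ii\theta}$ and $\ee^{-\ii\theta}$. Let $\ell_j(\lambda)\subset\CC^3$ be the complex line spanned by the unit vector
$$
w_j=\big(\sqrt{p_0},\ \sqrt{p_1}\,\ee^{-\ii j\theta},\ \sqrt{p_2}\,\ee^{\ii j\theta}\big).
$$
Then $w_M=w_0$. The projection of $w_{j-1}$ onto $\ell_j$ is $\lambda w_j$, and that of $w_j$ onto $\ell_{j-1}$ is $\bar\lambda w_{j-1}$. So the \emph{forward run} of projections onto $\ell_1,\dots,\ell_M$ multiplies the vectors of $\ell_M$ by $\lambda^M$. The \emph{backward run} $\ell_{M-1},\dots,\ell_1,\ell_M$ multiplies them by $\bar\lambda^M$.

For a large integer $N$ and $k\ge0$ put
$$
N_k=2^kN,\quad\Phi_k=\frac{\pi}{2N_k},\quad r_k=\ee^{-\theta\Phi_k},\quad
\lambda_k=\exp\frac{-\theta\Phi_k+\ii\phi_k}{2M}.
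$$
Here $\phi_0=0$, and the numbers $\phi_k\in[0,\Phi_k]$, $k\ge1$, will be chosen below. The triangle with the vertices $1,\ee^{\pm\ii\theta}$ is given by the inequalities
$$
\operatorname{Re}(\lambda\ee^{\pm\ii\theta/2})\le\cos(\theta/2),\qquad\operatorname{Re}\lambda\ge\cos\theta .
$$
Each $\lambda_k$ satisfies the first two, because for $\xi\ge0$
$$
\frac{\cos(\theta/2\pm\xi)}{\cos(\theta/2)}\le1+\xi\tan(\theta/2)\le\ee^{\theta\xi}.
$$
The third holds for all $k$ and all admissible $\phi_k$ once $N$ is large. So the lines $\ell_j(\lambda_k)$ are defined. Two forward runs multiply $\ell_M(\lambda_k)$ by $r_k\ee^{\ii\phi_k}$. A forward run followed by a backward run multiplies it by $r_k$.

\emph{2. The subspaces.} Let $H=E\oplus V_0\oplus V_1\oplus\cdots$, where $E$ has an orthonormal basis $e_0,e_1,\dots$ and each $V_k$ has real dimension four. Let $\Pi_k=\operatorname{span}\{e_k,e_{k+1}\}$. We identify $H_k=\Pi_k\oplus V_k$ isometrically with $\CC^3$ so that $e_k$ and $e_{k+1}$ become the vectors $w_0$ and $\ii w_0$ associated with $\lambda_k$. Thus $\Pi_k=\ell_M(\lambda_k)$. The spaces $H_k$ with $k$ of the same parity are mutually orthogonal. For $j=1,\dots,M$ define
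$$
L_j^{\rm even}=\bigoplus_{k\ \rm even}\ell_j(\lambda_k),\qquad
L_j^{\rm odd}=\RR e_0\oplus\bigoplus_{k\ \rm odd}\ell_j(\lambda_k).
$$
Note that $L_M^{\rm even}=L_M^{\rm odd}=E$. Our family consists of two copies of each of these $2M$ subspaces and of $K-4M$ further copies of $E$.

Since $|\lambda_k|<1$, the lines $\ell_1(\lambda_k)$ and $\ell_M(\lambda_k)$ meet only at zero. Hence $L_1^{\rm even}\cap L_M^{\rm even}=\{0\}$. For the same reason $H_1\subset(L_1^{\rm odd})^\perp+(L_M^{\rm odd})^\perp$, so we may take $x_0=e_1$.

\emph{3. The order.} We proceed in stages $k=1,2,\dots$, and stage $k$ consists of $N_k$ identical blocks. Each block begins with two forward runs through the subspaces of the parity of $k$. It continues with a forward and a backward run through the subspaces of the other parity, and it ends with the remaining copies of $E$. This order is shuffled.

A block of stage $k$ maps $\Pi_k$ into itself. It rotates this plane by $\phi_k$, multiplies it by $r_k$, and then applies the map
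$$
e_k\mapsto r_{k-1}e_k,\qquad e_{k+1}\mapsto r_{k+1}e_{k+1}.
$$
On the polar angle, measured from $e_k$ towards $e_{k+1}$, the last map acts as an increasing homeomorphism $\Lambda$ of $\RR$ which fixes $0$ and $\pi/2$. Since $r_{k+1}>r_{k-1}$, we have $\Lambda(\omega)\ge\min\{\omega,\pi/2\}$ for $\omega\ge0$. The whole block acts as $\omega\mapsto\Lambda(\omega+\phi_k)$, and $\Lambda$ does not depend on the numbers $\phi_0,\phi_1,\dots$

Start from $\omega=0$. The angle after $N_k$ blocks depends continuously on $\phi_k$. It is $0$ for $\phi_k=0$ and at least $\pi/2$ for $\phi_k=\Phi_k$. We choose $\phi_k$ so that it equals $\pi/2$. Then stage $k$ maps $e_k$ to a multiple of $e_{k+1}$ of norm at least
$$
(r_kr_{k-1})^{N_k}=\ee^{-3\theta\Phi_kN_k}=\ee^{-3\pi^2/M}.
$$
If step $n$ belongs to stage $k$, then $2^k\le2n$, and therefore
$$
|x_n|\ge\ee^{-3\pi^2k/M}\ge(2n)^{-3\pi^2/(M\ln2)}\ge(2n)^{-215/K}.
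$$
This proves (ii).
\end{proof}

Our estimates do not determine $\alpha_K$ for any individual $K\ge2$. The first case leaves us with

\begin{problem}
Is $\alpha_2$ smaller than the exponent $0.182\ldots$ for one dictionary?
\end{problem}

\end{document}
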